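# Optimal Almost Sure Rates from Noisy Function Values: Łojasiewicz Functions in a Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J$ be a possibly nonconvex function on $\mathbb R^d$ with Lipschitz gradient and infimum zero, observed only through noisy values. Assume that $J$ satisfies a Łojasiewicz inequality with exponent $r\in(1/2,1)$. For every $d\ge31$, we determine the best exponent $\lambda$ for which an algorithm can guarantee $J(\theta_t)=o(t^{-\lambda})$ almost surely. It is $1/(6r-1)$, and simultaneous perturbation stochastic approximation achieves every smaller exponent. The main result is the lower bound: for any algorithm and any larger exponent, there is a single function on which the rate fails with probability one, even with independent Gaussian errors. The proof uses a recursive construction that reuses a fixed set of coordinates at many scales. We also find the optimal exponent for functions with Lipschitz $k$-th derivatives when $r>k/(k+1)$. Some restriction on the dimension is necessary, since the exponent $1/(6r-1)$ can be beaten when $d\le5$.

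## 1 Introduction

Suppose $J:\mathbb R^d\to\mathbb R$ is smooth, has infimum zero, and can be examined only by measuring its values in noise. A standard way to minimize it is **simultaneous perturbation stochastic approximation (SPSA)** [18]:

$$
\theta_{t+1}=\theta_t-\alpha_t\,\frac{[J(\theta_t+c_t\Delta_{t+1})+\xi^+_{t+1}]-[J(\theta_t-c_t\Delta_{t+1})+\xi^-_{t+1}]}{2c_t}\,\Delta_{t+1}. \tag{1}
$$

Here $\Delta_{t+1}$ is a vector of independent random signs, $\alpha_t$ is the step size, $c_t$ is the increment, and $\xi^\pm_{t+1}$ are measurement errors.

Karandikar and Vidyasagar [10] analyze such methods as stochastic gradient descent with biased noise of unbounded variance. They prove almost sure convergence under their condition (KL'), which requires $\|\nabla J\|\ge\psi(J)$ for some $\psi$ bounded away from zero on compact subsets of $(0,\infty)$. They obtain a rate only under the Polyak–Łojasiewicz (PL) condition, where $\psi(u)=K\sqrt u$. That rate is $o(t^{-\lambda})$ for $\lambda<1/3$, or for $\lambda<k/(k+2)$ if the gradient estimate has bias $O(c_t^k)$.

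We ask how far these results can be improved, by any algorithm, on the classes between (PL) and (KL') given by $\psi(u)=K\min\{1,u^r\}$. Suppose the $k$-th derivatives of $J$ are Lipschitz and $k/(k+1)<r<1$. We show that in every dimension above an explicit constant, the optimal exponent is

$$
\lambda^*=\frac1{3q-1},\qquad q:=\frac{r(k+1)}{k}. \tag{2}
$$

The standing assumptions of [10] correspond to $k=1$, where $\lambda^*=1/(6r-1)$.

The difficulty is that an almost sure rate concerns *one* function, in *one* dimension, as $t\to\infty$. The nonconvex lower bounds of [3], the benchmark used in [10], require a new function in a higher dimension for each accuracy. Bounds of that kind do not limit almost sure rates.

Section 2 lists the contributions, Section 3 describes earlier work, and Section 4 fixes the setting. Section 5 constructs a random function and proves two theorems about it. Section 6 deduces the lower bound, Section 7 gives the matching algorithms, and Section 8 states what remains open.

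## 2 Contributions of the Paper

1. No algorithm achieves an exponent above (2) in any dimension $d\ge d_k$, where $d_1=31$ and $d_k=O(\sqrt k)$. The failure occurs almost surely, on one fixed function (Theorem 3). To our knowledge, no lower bound with exponent below $1/2$ was known for this problem in a fixed dimension.

2. For $k=1$, SPSA attains (2) with $\alpha_t=t^{-4r/(6r-1)}$ and $c_t=t^{-r/(6r-1)}$ (Theorem 4). Thus, for $d\ge31$, this tuning has the best exponent among all algorithms. Letting $r\downarrow1/2$ also raises the almost sure (PL) exponent of [10] from $1/3$ to $1/2$.

3. For every $k$, an interpolation method attains (2) (Theorem 5).

4. For $k=1$ and $d\le5$, a grid search beats (2) (Theorem 6). Hence the optimal exponent depends on the dimension.

## 3 Review of Earlier Results

Optimization from noisy values goes back to Kiefer and Wolfowitz [11]. For strongly convex functions with Lipschitz $k$-th derivatives, the optimal expected error is of order $t^{-k/(k+1)}$ [15, 17]. Akhavan, Chzhen, Pontil and Tsybakov [2] obtain the same upper bound under (PL). For general convex functions in a fixed dimension, $t^{-1/2}$ is achievable up to logarithms [1]. Since (2) is below $1/2$, convex examples cannot prove our lower bound.

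With unbiased stochastic *gradients*, the exponent $1/(4r-1)$ is achieved in expectation in [7], and every smaller exponent is achieved almost surely in [20]. Lower bounds for gradient oracles under such conditions appear in [13, 14]. The second of these papers also gives bounds in a fixed dimension, which leave a gap when the dimension is large. The usual tool for nonconvex lower bounds is the chain construction of [3, 5], which spends a new coordinate on each step of progress.

Nonconvex problems in a fixed dimension, with exact measurements, are studied in [4, 9, 19]. From this work we borrow the idea of a hidden descending trench cut into a rising background. The idea of releasing information one link at a time comes from [3, 5]. Building one bad function from ever smaller perturbations is familiar in nonparametric statistics [8, Chapter 3]. The new ingredient here is the recursion of Section 5, which fits a chain of nearly maximal length into a fixed number of coordinates.

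## 4 Preliminaries

### 4.1 Classes of Functions

Let $k\ge1$ be an integer, and let $k/(k+1)<r<1$, so that $1<q<2$. The class $\mathcal J(d,k,r)$ consists of the functions on $\mathbb R^d$ that satisfy the following conditions for some $L,K>0$.

- **(S1)** $\nabla J$ is $L$-Lipschitz.
- **(S2)** $\inf J=0$.
- **(H)** $J$ is $C^k$, and its $k$-th derivatives are $L$-Lipschitz.
- **(Ł)** $\|\nabla J(\theta)\|\ge K\min\{1,J(\theta)^r\}$ for all $\theta$.

For $k=1$, (H) is just (S1). Condition (Ł) is a case of (KL'), and (PL) implies (Ł) for every $r>1/2$. Conditions (S1) and (S2) imply $\|\nabla J\|^2\le2LJ$ [10, Lemma 1], which is why (Ł) is truncated for large $J$.

### 4.2 Algorithms and Errors

At step $t$, an algorithm chooses a query point, receives the value of $J$ there plus an error $\xi_t$, and reports an estimate $\theta_t$. Its choices may depend on all earlier observations and on fresh independent randomness. It may know $d,k,r,L,K$.

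In the upper bounds, each error has conditional mean zero and conditional variance at most one, given the past and the query. In the lower bound, the errors are independent standard Gaussians.

Throughout, $\beta:=k+1$. Let $D$ be the least integer greater than $3\beta/(\sqrt\beta-1)$, and set $d_k:=2D+1$. In particular, $d_1=31$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

## 5 Two Theorems on a Random Function

Let $d\ge d_k$, and write $\theta=(x,z)\in\mathbb R^{d-1}\times\mathbb R$. Split the coordinates of $x$ into two groups, called **registers**, each of size at least $D$. Distances in $x$ are measured in the maximum norm.

Fix an integer $m\ge2$. For a large number $n$, define

$$
n_0=n,\qquad n_{j+1}=n_j^{\sqrt\beta},\qquad N=n_m .
$$

By the choice of $D$,

$$
n_{j+1}=n_{j-1}^{\beta},\qquad n_j^3\,(n_{j-2}/n_{j-1})^D\to0\quad\text{as }n\to\infty. \tag{3}
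$$

Constants in this section depend only on $d,k,m$.

The function we build has a narrow trench along a random path $x=\gamma(z)$. The trench is surrounded by nested terraces that are flat in $x$ and rise with $z$. Each terrace is narrow in one register, which makes the terrace hard to find. It is wide in the other, which makes its exit hard to find. The two registers exchange roles repeatedly.

### 5.1 A Soft Minimum

Call an entry of a list **active** if it is at most twice the smallest entry.

**Lemma 1.** *There is a smooth function $u=\operatorname{smin}(g_1,\dots,g_p)$, defined for finite lists of positive numbers, with the following properties.*

1. *$\frac12\min g_l\le u\le\min g_l$, and $\operatorname{smin}(g)=g$.*
2. *Deleting inactive entries does not change $u$.*
3. *The partial derivatives of $u$ are nonnegative, and their sum is at least $1/2$.*
4. *The derivatives of order $i$ are bounded by $C_{i,p}\,u^{1-i}$.*

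**Proof.** Choose a smooth $\chi$ with $\chi(1)=1$, $\chi'<0$ on $(0,2)$, and $\chi=0$ on $[2,\infty)$. Define $u$ by $\sum_l\chi(g_l/u)=1$.

The left side vanishes at $u=\frac12\min g_l$, has positive derivative beyond that point, and is at least one at $u=\min g_l$. This gives existence, uniqueness, smoothness, and Items 1 and 2.

The function $u$ is nondecreasing and homogeneous of degree one, and $\partial_lu=0$ unless $g_l<2u$. Euler's identity $\sum g_l\,\partial_lu=u$ gives Item 3. Item 4 follows from Item 2, homogeneity and compactness. ∎

If one entry is zero and the others are positive, we set $u=0$.

### 5.2 The Construction

Fix a smooth nondecreasing function $s$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Blocks and the path.** A block $B$ of level $j\in\{1,\dots,m\}$ occupies an interval $[z_B,z_B+4n_j)$. One register is **free** for $B$, and the other is **locked**. The block has an entry point $e_B=\gamma(z_B)$ and a **password** $a_B$, which is a value of its free register. Its interval consists of four phases, each of length $n_j$.

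1. The path rests at $e_B$.

2. If $j\ge2$, the path runs through $M_j=\lfloor n_j/(4n_{j-1})\rfloor$ consecutive blocks of level $j-1$, the **children** of $B$. Their free registers alternate, and the free register of the last child is the locked register of $B$. The password of each child is the corresponding register of $e_B$ plus an independent uniform vector from the centered cube of half-width $n_{j-1}$. The path rests for the remainder of the phase. If $j=1$, it rests for the whole phase.

3. The locked register stays fixed. The free register moves from its current value $y$ to $a_B$ along $y+s\big((z-z_B-2n_j)/n_j\big)(a_B-y)$.

4. The path rests.

The **root** is a block of level $m$ with $z_B=0$ and $e_B=0$. Its password is uniform on the centered cube of half-width $N$. Its third phase is extended to $[2N,\infty)$, so it has no fourth phase.

This defines a smooth path $\gamma$ on $[0,\infty)$, constant for $z\ge3N$. The intervals and register assignments are deterministic. Only the passwords are random.

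**Boxes and terraces.** For $z$ in the interval of $B$, let $X_B(z)=\prod_iX_{B,i}(z)$ be the closed box centered at $e_B$ with half-widths

$$
3n_j\,s\Big(\frac{z-z_B}{n_j}\Big)\ \text{ in the free register},\qquad 10n_{j-1}\,s\Big(\frac{z-z_B}{n_j}\Big)\ \text{ in the locked register}.
$$

The **terrace** of $B$ is

$$
H_B(x,z)=h_B(z)+3\sum_i\operatorname{dist}\big(x_i,X_{B,i}(z)\big)^\beta .
$$

Except at the root,

$$
h_B(z)=n_j+(z-z_B)+(z-z_B-3n_j)_+^\beta .
$$

At the root, $h_B(z)=N\eta(z/N)$, where $\eta$ is a fixed smooth nondecreasing function, equal to $1+u$ on $[0,5]$ and to a constant at most $7$ on $[6,\infty)$. Thus every block satisfies $h_B\le7n_j$ in its first three phases.

**The function.** Put

$$
Q_0(x)=\sum_i|x_i|^\beta,\qquad Q(x,z)=Q_0(x-\gamma(z)).
$$

Define $U(x,z)$ as follows.

- If $z<0$, then $U=Q_0$.
- If $z\ge0$ and $x$ is outside the root box, then $U=\operatorname{smin}(Q_0,H_{\rm root})$.
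- If $z\ge0$ and $x$ is in the root box, then $U$ is the soft minimum of $Q$ and the terraces of all blocks whose intervals contain $z$.

Each list has at most $m+1$ entries. The **core** of $H_B$ is $X_B(z)$, and the core of $Q$ is $\{\gamma(z)\}$. If one of these entries has value $G$, then $x$ is within $G^{1/\beta}$ of its core.

**Lemma 2.** *Let $n$ be large, and let $B$ have level $j$.*

1. *The path stays in $X_B(z)$ throughout the interval of $B$. In phases 2 and 3, $X_B(z)$ contains every point within $5n_{j-1}$ of $\gamma(z)$ or of the box of a descendant of $B$.*

2. *Let $z$ be in phase 2 or 3 of $B$, and let $x$ be in the root box. Take any sublist of the list at $(x,z)$ that retains the terraces of $B$ and its ancestors. Suppose that $G$, which is $Q$ or the terrace of a descendant of $B$, is active in this sublist. Then $H_B\le7n_j$ and $G\le14n_j$.*

**Proof.** When a child ends, its free register equals its password. Its locked register has moved by at most $n_{j-2}$ from its initial value, which was the preceding child's password or a register of $e_B$. Hence the entry point of each child is within $n_{j-1}+n_{j-2}$ of $e_B$, and its whole box is within $5n_{j-1}$ of $e_B$. By induction on the level, the latter bound also holds for the path in phase 2 and for the boxes of all descendants.

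The same estimate, one level higher, places $a_B$ within $2n_j+n_{j-1}$ of the free register of $e_B$. This is also true at the root. Comparison with the half-widths of $X_B$ proves Item 1.

For Item 2 it suffices to show that $x\in X_B(z)$, since then $H_B=h_B\le7n_j$. At the root this is assumed. Otherwise, by downward induction, Item 2 for the parent gives $G\le14n_{j+1}=14n_{j-1}^\beta$. So $x$ is within $4n_{j-1}$ of the core of $G$, and Item 1 applies. ∎

### 5.3 Smoothness and Slope

**Theorem 1.** *For large $n$ and every choice of passwords, the following hold.*

1. *$U=Q_0$ outside the set $\{z\ge0,\ \|x\|_\infty\le CN\}$, and $0\le U\le CN^\beta$ on that set. If $z\ge3N$ and $\|x-\gamma(3N)\|_\infty\le1$, then $U=Q_0(x-\gamma(3N))$.*

2. *$U$ is $C^k$ with locally Lipschitz $k$-th derivatives, and $\|\nabla^iU\|\le CU^{1-i/\beta}$ almost everywhere for $1\le i\le\beta$.*

3. *At each point, one of the following holds.*
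   - *(a) $\|\nabla_xU\|\ge\kappa\,(U^{1-1/\beta}+|\partial_zU|)$.*
   - *(b) $z\ge0$, and there is a vector $v=(v_x,1)$ with $\|v\|\le C$ and $\partial_vU\ge0$. Moreover, $\partial_vU\ge1/2$ if $z\le5N$, and $\partial_vU\ge\kappa U^{1-1/\beta}$ if $U\ge14N$.*

**Proof.** *Item 1.* If $\|x\|_\infty>CN$, the factor $3$ in the terrace gives $H_{\rm root}>2Q_0$. The upper bound follows from $U\le Q_0$ outside the root box and $U\le7N$ inside it. For $z\ge3N$, the only terrace is $H_{\rm root}\ge N$, which is inactive near the path.

*Item 2.* We first check that changes of the list cause no loss of smoothness.

- At the start of a block, $H_B=3Q+n_j$, so $H_B$ is inactive nearby.
- Near the end of a block, $H_B\ge n_j^\beta/2>14n_{j+1}$. It is inactive by Lemma 2 applied to the parent.
- In phase 1 of the root, the formulas inside and outside the root box coincide.
- For $z\ge N$, a boundary point of the root box is at distance at least $5n_{m-1}$ from the origin and from all other cores. Both formulas therefore equal $H_{\rm root}$ nearby.

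So $U$ is locally the soft minimum of a fixed list, and has the stated regularity.

Next we show that each entry $G$, where it is active, satisfies

$$
\|\nabla^iG\|\le CG^{1-i/\beta},\qquad 1\le i\le\beta. \tag{4}
$$

The functions $h_B$ satisfy this bound by inspection. Every other summand is a constant multiple of $y_+^\beta$, where $y=\pm(x_l-w(z))$ and $w$ is a face of a box or a coordinate of the path.

If $w$ is constant, the bound is immediate. Otherwise $w$ is moving in phase 1 or 3 of a block of some level $j$, and $|w^{(i)}|\le Cn_j^{1-i}$. Where the entry is active we have $y_+\le Cn_j$. For the root terrace this follows from the proof of Item 1, and in the other cases it follows from Lemma 2. Hence

$$
\|\nabla^i(y_+^\beta)\|\le C\sum_{p=1}^i y_+^{\beta-p}\,n_j^{p-i}\le Cy_+^{\beta-i},
$$

which proves (4). Active entries lie between $U$ and $4U$. The chain rule and Item 4 of Lemma 1 now give the bound on $\nabla^iU$.

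*Item 3.* Let $S\ge1$ be a constant bounding the speeds of all faces and path coordinates. If no terrace is active, then $U$ equals $Q$ or $Q_0$ nearby, and (a) holds.

Otherwise take $v_x=2S\operatorname{sgn}(x-\gamma(z))$ inside the root box, and $v_x=2S\operatorname{sgn}(x)$ outside it. Every box in the list contains $\gamma(z)$, and the root box contains the origin. So each summand satisfies $\partial_v(y_+^\beta)\ge\beta y_+^{\beta-1}$. Summing gives

$$
\partial_vH_B\ge h_B'+(H_B-h_B)^{1-1/\beta},\qquad \partial_vQ\ge Q^{1-1/\beta}, \tag{5}
$$

with $Q_0$ in place of $Q$ outside the root box. In particular, $\partial_vU\ge0$.

Since a terrace is active, all entries are at least $n_1/2\ge1$. If $z\le5N$, then $h_B'\ge1$ for all blocks, so the right sides of (5) are at least one. Item 3 of Lemma 1 gives $\partial_vU\ge1/2$.

If $U\ge14N$, then $x$ is outside the root box, $Q_0\ge U$, and $H_{\rm root}-h_{\rm root}\ge U/2$. Then (5) gives $\partial_vU\ge\kappa U^{1-1/\beta}$. ∎

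### 5.4 The Cost of Learning a Password

Suppose now that measurements have independent $\mathcal N(0,\sigma^2)$ errors, with $\sigma\ge N^2$. The **transcript** of an algorithm consists of its random choices, its queries and the answers. Define

$$
T_1=\lfloor\sigma^2/n_1^3\rfloor,\qquad T_j=\lfloor M_j/2\rfloor\,T_{j-1}\quad(j\ge2).
$$

Then

$$
T_j\le M_jT_{j-1}\le\sigma^2n_j\quad(j\ge2),\qquad T_m\ge\kappa\,\sigma^2N/n_1^4. \tag{6}
$$

**Theorem 2.** *Let an algorithm make $T_m$ measurements of $U$. The joint law of its transcript and the root password is within $o(1)$ in total variation of a law under which they are independent and the password is uniform on its cube. The bound is uniform in the algorithm and in $\sigma\ge N^2$ as $n\to\infty$.*

**Proof.** We prove a statement about every block $B$. Condition on the passwords of all blocks that have ended by the start of $B$. This fixes $e_B$ and the terraces of $B$ and its ancestors.

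Define $U_B$ as follows. When $z$ is in the interval of $B$ and $x$ is in the root box, it is given by the list for $U$, with $Q$ deleted during phase 4 of $B$. Elsewhere it is an arbitrary fixed function.

We claim that, if $B$ has level $j$, the conclusion of the theorem holds for $a_B$ and $T_j$ measurements of $U_B$. The bound is to be uniform in the conditioning and in the fixed function. At the root we may take $U_B=U$, so the claim implies the theorem.

**Level 1.** Delete $Q$ in phase 3 as well. The resulting function does not depend on $a_B$. Where it differs from $U_B$, the entry $Q$ is active, so both values lie in $[0,7n_1]$ by Lemma 2. The Kullback–Leibler divergence between the two experiments is at most $49T_1n_1^2/(2\sigma^2)=o(1)$. Pinsker's inequality gives the claim.

**Level $j\ge2$.** Let the children be $B_1,\dots,B_M$, with passwords $a_1,\dots,a_M$. Say that a query is **near** $a_l$ if, in the free register of $B_l$, it is within $14n_{j-2}$ of $a_l$. A query independent of $a_l$ is near it with probability at most

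$$
\pi:=(14n_{j-2}/n_{j-1})^D.
$$

*Step 1: truncated functions.* For $1\le i\le M$, obtain $V_i$ from $U_B$ by deleting

- the entry $Q$, from the start of phase 4 of $B_i$ onward;
- the terraces of $B_{i+1},\dots,B_M$ and of their descendants.

Then $V_i$ depends only on the passwords of $B_1,\dots,B_i$ and their descendants. Given the passwords that precede $B_i$, it is a function of the form $U_{B_i}$.

Suppose $V_i\ne U_B$ at $(x,z)$. Then some deleted entry $G$ is active for $U_B$. By Lemma 2,

$$
|V_i-U_B|\le7n_j, \tag{7}
$$

and $x$ is within $(14n_j)^{1/\beta}\le4n_{j-2}$ of the core of $G$. Let $l=l(z)$ index the last child whose fourth phase has begun by $z$. There are three cases.

- If $z$ is in the interval of $B_{l+1}$, the core lies in the box of $B_{l+1}$. The locked register of that box is centered at $a_l$ and has half-width at most $10n_{j-2}$.
- If not, and $G=Q$, the relevant register of $\gamma(z)$ equals $a_l$. For $l=M$ this remains true in phase 3 of $B$, because that register is locked for $B$.
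- Otherwise $G$ is the terrace of $B_l$, in its fourth phase. Then $l>i$, and its locked register is centered at $a_{l-1}$.

Therefore

$$
V_i(x,z)\ne U_B(x,z)\ \Longrightarrow\ (x,z)\text{ is near }a_p\text{ for some }p\in\{l(z)-1,l(z)\},\ p\ge i. \tag{8}
$$

*Step 2: a comparison experiment.* Extend the algorithm arbitrarily beyond $T_j$ queries, and run it in $M$ epochs. During epoch $i$, answer with noisy values of $V_i$. End the epoch after $T_{j-1}$ queries, or as soon as more than $8\pi T_{j-1}$ of its queries have been near $a_i$. After epoch $M$, keep using $V_M$. In this experiment the transcript is independent of $a_B$.

Condition on the earlier epochs and on the passwords that precede $B_i$. The random vectors generating the passwords of $B_i$ and its descendants have not yet been used. So the induction hypothesis applies to the next $T_{j-1}$ measurements of $V_i$.

Under the independent law that it provides, the expected number of queries near $a_i$ is at most $\pi T_{j-1}$. By Markov's inequality, epoch $i$ ends early with conditional probability at most $1/8+o(1)\le1/4$. The number of epochs of full length therefore dominates a $\operatorname{Binomial}(M,3/4)$ variable.

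Let $\tau$ be the smaller of $T_j$ and the total length of the $M$ epochs. By Hoeffding's inequality, in the comparison experiment,

$$
P(\tau<T_j)\le e^{-M/8}=o(1). \tag{9}
$$

*Step 3: change of measure.* In the comparison experiment, count the queries up to $\tau$ at which the function in use differs from $U_B$. We use (8).

Queries in epoch $i$ that are near $a_i$ number at most $8\pi T_{j-1}+1$. For $p>i$, the experiment through epoch $i$ is independent of $a_p$, and each query singles out at most two indices $p$. The expected count is thus at most

$$
M(8\pi T_{j-1}+1)+2\pi T_j.
$$

Given all the passwords, $\tau$ is a stopping time of the transcript, so it can be defined by the same rule in the true experiment. Consider the joint law of the passwords and the transcript stopped at $\tau$. By the chain rule for divergence, (6) and (7), the divergence of the comparison law relative to the true law is at most

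$$
\frac{49n_j^2}{2\sigma^2}\big[M(8\pi T_{j-1}+1)+2\pi T_j\big]\le C\Big(\pi n_j^3+\frac{n_j^3}{\sigma^2}\Big).
$$

This is $o(1)$ by (3) and $\sigma\ge N^2$.

By Pinsker's inequality, the two stopped experiments can be coupled to agree with probability $1-o(1)$. By (9), they then agree for all $T_j$ queries with probability $1-o(1)$. This proves the claim at level $j$. ∎

## 6 The Lower Bound on the Rate of Convergence

**Theorem 3.** *Let $k\ge1$, $k/(k+1)<r<1$, $d\ge d_k$ and $\lambda>1/(3q-1)$. There are constants $L,K$ with the following property. For every algorithm there is a function $J\in\mathcal J(d,k,r)$, with these constants and with compact level sets, such that under independent standard Gaussian errors,*

$$
\limsup_{t\to\infty}\ t^\lambda J(\theta_t)=\infty\quad\text{almost surely.}
$$

**Remark.** The exponents obtained in [10] under (PL) tend to one as $k\to\infty$. Throughout the range of Theorem 3, the optimal exponent is below $1/2$, however large $k$ is.

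**Proof.** We may assume $\lambda\le1$. Fix $m\ge2$ so large that

$$
\lambda\,\big(3q-1-4\beta^{(1-m)/2}\big)>1. \tag{10}
$$

Let $\mu=1/(1-r)$, so that $\mu>\beta$. For $p\in\{\beta,\mu\}$, choose an even function $\phi_p$ that is smooth away from zero, equals $|u|^p$ on $[-1,1]$, has derivative at least one on $[1,\infty)$, and is affine on $[2,\infty)$. Then $|\phi_p'|\ge\min\{1,\phi_p^r\}$. Hence

$$
J_0(x,z)=\sum_i\phi_\beta(x_i)+\phi_\mu(z)
$$

belongs to $\mathcal J(d,k,r)$.

Call a member of the class **standard** if it equals $Q_0(x-e)+\phi_\mu(z)$ on some set $\{\|x-e\|_\infty\le\omega,\ z\ge-\omega\}$ with $\omega>0$. The function $J_0$ is standard.

*Step 1: a small perturbation.* Let $F$ be standard. Given a large $N$, define $\delta$ and $\epsilon$ by

$$
\mu(4\delta N)^{\mu-1}=\delta^k/4,\qquad \epsilon=\delta^\beta N.
$$

Since $\mu>\beta$, we have $\delta N\to0$. Moreover, up to constant factors,

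$$
\epsilon\asymp(\delta N)^\mu,\qquad \delta^k\asymp\epsilon^r,\qquad \delta^\beta\asymp\epsilon^q,\qquad N\asymp\epsilon^{1-q}. \tag{11}
$$

Set

$$
W(x,z)=\delta^\beta\,U\Big(\frac{x-e}{\delta},\,\frac z\delta+4N\Big),\qquad \widetilde F=F+W-Q_0(x-e).
$$

By Item 1 of Theorem 1, $\widetilde F=F$ outside the set

$$
\mathcal T=\{\|x-e\|_\infty\le C\delta N,\ z\ge-4\delta N\},
$$

and $\|\widetilde F-F\|_\infty\le C(\delta N)^\beta\to0$. For large $N$, on $\mathcal T$ we have $\widetilde F=W+\phi_\mu(z)$ and $0\le W\le1$.

Item 2 of Theorem 1 is invariant under this scaling. So the derivatives of $\widetilde F$ of orders $2,\dots,\beta$ are bounded almost everywhere on $\mathcal T$, by a constant independent of $F$ and $N$.

Next we verify (Ł) on $\mathcal T$. It suffices to show that

$$
\|\nabla\widetilde F\|\ge\kappa\,(W^r+|\phi_\mu'|). \tag{12}
$$

Note that $W^{1-1/\beta}\ge W^r$. In case (a) of Theorem 1, (12) follows from $|\phi_\mu'|\le|\partial_z\widetilde F|+|\partial_zW|$.

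In case (b), if $z\le\delta N$, then $\partial_vW\ge\delta^k/2\ge2|\phi_\mu'|$ by the choice of $\delta$. If $z\ge\delta N$, then $\partial_vW\ge0$ and $\phi_\mu'\ge\kappa\delta^k$. In both ranges,

$$
\partial_v\widetilde F\ge\kappa\,(\delta^k+|\phi_\mu'|+\partial_vW).
$$

If $W\le14\epsilon$, then $\delta^k\ge\kappa W^r$ by (11). Otherwise $\partial_vW\ge\kappa W^{1-1/\beta}$. This proves (12).

The constants obtained on $\mathcal T$ do not depend on $F$ or $N$, and nothing changes outside $\mathcal T$. We can therefore fix $L,K$ that hold for $J_0$ and are preserved by every such perturbation. By the last assertion in Item 1 of Theorem 1, $\widetilde F$ is again standard.

*Step 2: the perturbation delays the algorithm.* A measurement of $\widetilde F$ is equivalent to a measurement of $U$ with $\sigma=\delta^{-\beta}\ge N^2$. Let $T=T_m$, and let $(x',z')$ be the estimate $\theta_T$ in the coordinates of $U$.

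Suppose $\widetilde F(\theta_T)<\kappa\epsilon$, with $\kappa$ small. We check that $x'$ must then locate the root password. The function $F$ will always have compact level sets and the unique zero $(e,0)$, since $J_0$ has these properties and Step 1 preserves them. So for large $N$ we have $F\ge\kappa\epsilon$ outside $\mathcal T$, and hence $\theta_T\in\mathcal T$.

By (11), it follows that $z'>3N$ and $U(x',z')<N/2$. Some entry of the list is therefore less than $N$. It cannot be $H_{\rm root}$, and it cannot be $Q_0$ outside the root box. So $Q<N$, and the free register of $x'$ is within $N^{1/\beta}$ of the root password.

By Theorem 2, this event has probability at most $N^{-(1-1/\beta)D}+o(1)=o(1)$. Thus some fixed choice of passwords gives

$$
P\big(\widetilde F(\theta_T)\ge\kappa\epsilon\big)=1-o(1).
$$

Since $n_1=N^{\beta^{(1-m)/2}}$ and $N\le C/\epsilon$, equations (6) and (11) give

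$$
T\ge\kappa\,\epsilon^{-(3q-1-4\beta^{(1-m)/2})}.
$$

By (10), $T^\lambda\epsilon\to\infty$.

*Step 3: a single function.* Start from $J_0$ and $t_0=1$, and apply Steps 1 and 2 repeatedly, each time with $N$ large enough. We obtain standard functions $J_i$ and increasing times $t_i$ such that $\|J_i-J_{i-1}\|_\infty\le2^{-i}/t_{i-1}$ and, when the algorithm is run on $J_i$,

$$
P\big(J_i(\theta_{t_i})\ge(i+1)\,t_i^{-\lambda}\big)\ge1-2^{-i}.
$$

The $J_i$ converge uniformly to a function $J$, with $\|J-J_i\|_\infty\le2^{-i}/t_i$. The common bound in (H) forces the derivatives up to order $k$ to converge locally uniformly. Hence $J$ belongs to $\mathcal J(d,k,r)$ with the same constants. Its level sets are compact because $J-J_0$ is bounded.

By Pinsker's inequality, the laws of the first $t_i$ steps on $J$ and on $J_i$ differ in total variation by at most $\sqrt{t_i}\,\|J-J_i\|_\infty\le2^{-i}$. So, when the algorithm is run on $J$,

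$$
P\big(t_i^\lambda J(\theta_{t_i})<i\big)\le2^{1-i}.
$$

The Borel–Cantelli lemma finishes the proof. ∎

## 7 Algorithms That Attain the Bound

We use the Robbins–Siegmund theorem [16] in the following form, where $E_t$ denotes conditional expectation given the past. Suppose nonnegative adapted processes satisfy

$$
E_tY_{t+1}\le(1+f_t)Y_t+g_t-h_t,
$$

with $\sum f_t$ and $\sum g_t$ finite almost surely. Then, almost surely, $Y_t$ converges and $\sum h_t<\infty$.

The next lemma applies the rescaling argument of [10, 12, 20].

**Lemma 3.** *Let $q>1$, $0\le a<1$ and $\nu=(1-a)/(q-1)$. Suppose that $Y_t,f_t\ge0$, that $\sum f_t<\infty$, and that*

$$
E_tY_{t+1}\le(1+f_t)Y_t-\kappa t^{-a}\min\{1,Y_t^q\}+Ct^{-1-\nu}\log(t+1).
$$

*Then $Y_t=o(t^{-\lambda})$ almost surely for every $\lambda\in(0,\nu)$.*

**Proof.** The Robbins–Siegmund theorem and $\sum t^{-a}=\infty$ give $Y_t\to0$.

Choose $A$ with $(1+1/t)^\lambda\le1+A/t$ for $t\ge1$. Maximizing over $y\ge0$ gives

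$$
(A+1)y/t-\kappa t^{-a}y^q\le Ct^{-1-\nu}.
$$

Therefore $Z_t=t^\lambda Y_t$ satisfies

$$
E_tZ_{t+1}\le\big(1+(1+A)f_t\big)Z_t-\frac{Z_t}{t}+Ct^{\lambda-1-\nu}\log(t+1)+\frac{(A+1)Z_t}{t}\,\mathbf 1_{\{Y_t>1\}}.
$$

The last two terms are almost surely summable. So $Z_t$ converges and $\sum Z_t/t<\infty$, which forces $Z_t\to0$. ∎

**Theorem 4.** *Let $1/2<r<1$ and $J\in\mathcal J(d,1,r)$, in any dimension. Run (1) with*

$$
\alpha_t=t^{-4r/(6r-1)},\qquad c_t=t^{-r/(6r-1)}.
$$

*Then $J(\theta_t)=o(t^{-\lambda})$ almost surely for every $\lambda<1/(6r-1)$.*

**Remark.** Under (PL), we may take $r$ arbitrarily close to $1/2$ and obtain any $\lambda<1/2$. The gain over [10] comes from charging the bias as $\alpha_tc_t^2$ rather than $\alpha_tc_t$, as is done for expected errors in [2].

**Proof.** Write (1) as $\theta_{t+1}=\theta_t-\alpha_t\mathbf h_{t+1}$. By (S1) and $\|\nabla J\|^2\le2LJ$,

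$$
\|E_t\mathbf h_{t+1}-\nabla J(\theta_t)\|\le Cc_t,\qquad E_t\|\mathbf h_{t+1}\|^2\le C\big(J(\theta_t)+c_t^{-2}\big).
$$

The descent inequality and Young's inequality give

$$
E_tJ(\theta_{t+1})\le(1+C\alpha_t^2)J(\theta_t)-\tfrac12\alpha_t\|\nabla J(\theta_t)\|^2+C\alpha_tc_t^2+C\alpha_t^2c_t^{-2}.
$$

The last two terms are multiples of $t^{-1-1/(6r-1)}$. Apply (Ł) and Lemma 3 with $q=2r$ and $a=4r/(6r-1)$, so that $\nu=1/(6r-1)$. ∎

For general $k$ we use interpolation models, as in derivative-free trust region methods [6].

**Theorem 5.** *Let $k\ge1$ and $k/(k+1)<r<1$. In any dimension, there is an algorithm that achieves $J(\theta_t)=o(t^{-\lambda})$ almost surely for all $J\in\mathcal J(d,k,r)$ and all $\lambda<1/(3q-1)$.*

**Proof.** Let $\nu=1/(q-1)$ and $c_i=i^{-(1+\nu)/\beta}$. Fix a finite subset $\mathcal P$ of the unit ball on which interpolation by polynomials of degree at most $k$ is uniquely solvable. In iteration $i$, *estimating* a value means averaging $\lceil c_i^{-2\beta}\rceil$ fresh measurements.

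Let $y_i$ be the current point. For each radius $\rho\in\{c_i,2c_i,4c_i,\dots\}$ with $\rho\le1$, interpolate estimates of $J$ on $y_i+\rho\mathcal P$. Minimize the resulting polynomial over the ball of radius $\rho$ about $y_i$. Then estimate $J$ at these $O(\log(i+1))$ candidates, and let $y_{i+1}$ be the one with the smallest estimate.

By Taylor's theorem, the expected uniform error of each polynomial on its ball is at most $C\rho^\beta$. So, for each available $\rho$,

$$
E_iJ(y_{i+1})\le\min_{\|y-y_i\|\le\rho}J(y)+C\rho^\beta+Cc_i^\beta\log(i+1).
$$

Put $u=\min\{1,J(y_i)\}$. Following steepest descent at unit speed and using (Ł), we see that the minimum is at most

$$
J(y_i)-\min\{u/2,\ \rho K(u/2)^r\}.
$$

Let $\rho_0=\kappa_0u^{r/k}$, with $\kappa_0$ a small constant. If $\rho_0\ge c_i$, choose $\rho\in[\rho_0/2,\rho_0]$. The decrease then exceeds $C\rho^\beta$ by at least $\kappa u^q$. If $\rho_0<c_i$, choose $\rho=c_i$ and note that $u^q\le Cc_i^\beta$. In both cases,

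$$
E_iJ(y_{i+1})\le J(y_i)-\kappa u^q+Ci^{-1-\nu}\log(i+1).
$$

Lemma 3 with $a=0$ gives $J(y_i)=o(i^{-\nu'})$ for all $\nu'<\nu$. The first $i$ iterations use $O(i^{3+2\nu}\log(i+1))$ measurements. Reporting the latest iterate therefore achieves every exponent below $\nu/(3+2\nu)=1/(3q-1)$. ∎

Finally, we show that Theorem 3 needs a hypothesis on $d$.

**Theorem 6.** *On $\mathcal J(d,1,r)$, one algorithm achieves every exponent $\lambda<1/\big(2+d(r-\frac12)\big)$ almost surely. This bound exceeds $1/(6r-1)$ when $d\le5$.*

**Proof.** By (Ł), steepest descent at unit speed reaches a minimizer in finite time. From a point with $J\le u\le1$, it does so within distance $u^{1-r}/(K(1-r))$.

Round $i$ starts afresh at the origin and has stages $l=0,\dots,i$. Stage $l$ takes a minimal $2^{-l/2}/i$-net of the ball of radius $i\,2^{-l(1-r)}$ about the current point. It estimates $J$ at each net point by the median of $i^2$ averages, each of $64\cdot4^l$ measurements. It then moves to the point with the smallest estimate.

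By the inequalities of Chebyshev and Hoeffding, an estimate errs by more than $2^{-l}/4$ with probability at most $e^{-i^2/8}$. Round $i$ has $e^{O(i)}$ estimates. So, almost surely, none errs by that much in any sufficiently late round.

In such a round, induction on $l$ shows that the ball of stage $l$ contains a minimizer, and that the stage ends with

$$
J\le\frac{L\,2^{-l}}{2i^2}+\frac{2^{-l}}{2}\le2^{-l}.
$$

Thus round $i$ reaches $J\le2^{-i}$, using $i^{O(1)}\,2^{i(2+d(r-1/2))}$ measurements. Report the result of the last completed round. The final assertion follows from $6r-1=2+6(r-\frac12)$. ∎

## 8 Conclusions

For functions with Lipschitz gradient and Łojasiewicz exponent $r\in(1/2,1)$, the best almost sure exponent obtainable from noisy values is $1/(6r-1)$ in every dimension $d\ge31$. SPSA attains it, so averaging, momentum and adaptive increments cannot improve it. With Lipschitz $k$-th derivatives, $r>k/(k+1)$ and $d\ge d_k$, the best exponent is (2).

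Three questions remain. First, the smallest dimension in which SPSA has the optimal exponent lies between $6$ and $31$, and we have not located it. Second, the bounds determine exponents but not logarithmic factors. Third, for $k\ge2$, the range $1/2<r\le k/(k+1)$ is not covered.
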